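\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dc}{\mathrm{dc}}
\newcommand{\Fun}{\mathrm{Fun}}
\newcommand{\num}[1]{\overline{#1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[The Strength of Incremental Polynomial Termination]
{The Strength of Incremental Polynomial Termination of Left-Linear Systems
over the Natural, Rational and Real Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

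\begin{abstract}
Polynomial interpretations prove termination of a term rewrite system
either directly or incrementally, by removing rules in several steps. A
direct proof bounds derivation lengths by a double exponential, whether
one works over the natural, rational or real numbers. Neurauter and
Middeldorp compared these three domains by the rewrite systems they can
handle. In this article we compare them by the derivation lengths and the
computed functions that incremental proofs admit. For finite systems and
$k \geqslant 2$, the optimal bound for proofs in $k$ steps over the
rationals or reals is $2 \uparrow^k 2^{2^{O(n)}}$. For left-linear systems
over the naturals it is $2 \uparrow^{k-1} 2^{2^{O(n)}}$ if
$k \geqslant 3$, and fourfold exponential if $k = 2$. We also determine
the functions that left-linear systems compute, when input and output may
use different unary numerals. For $k \geqslant 2$, the same functions are
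obtained with $k$ steps over the rationals, $k$ steps over the reals, and
$k+1$ steps over the naturals, and strictly fewer with $k$ steps over the
naturals. If the number of steps is not limited, one obtains exactly the
unary primitive recursive functions, even with linear interpretations.
\end{abstract}

\maketitle

\section{Introduction}
\label{sect:intro}

A polynomial interpretation proves termination of a term rewrite system
(TRS) by assigning monotone polynomials to the function symbols in such a
way that every rule lowers the value of a term. The method goes back to
Lankford~\cite{L79}, who worked over the natural numbers.
Dershowitz~\cite{D79} suggested real coefficients. In the framework now
used for the rationals and reals~\cite{H01,L05}, values have to drop by at
least some fixed $\delta > 0$. Lankford also applied interpretations
\emph{incrementally}: if no rule increases the value, then the rules that
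decrease it may be removed, and a new interpretation may be chosen for the
rest. Under the name of rule removal, this is a basic technique of
automated termination provers.

What is gained by choosing one domain rather than another?
Lucas~\cite{L06} found TRSs that need rational coefficients and TRSs that
need irrational ones. Neurauter and Middeldorp~\cite{NM14} completed the
comparison: $\RR$ handles strictly more TRSs than $\QQ$, and $\NN$ is
incomparable with both, for direct as well as incremental proofs. The
existence of a direct proof is undecidable in all three
cases~\cite{MM22,MMT24}.

These results concern particular sets of rules. They do not tell whether
one domain can certify longer computations than another, or programs for
more functions. This is the customary way of measuring the strength of a
termination method, and by this measure the domains have so far looked
alike. Hofbauer and Lautemann~\cite{HL89} showed that the optimal bound on
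derivation lengths for direct proofs over $\NN$ is doubly exponential, and
their argument carries over to $\QQ$ and $\RR$. Cichon and
Lescanne~\cite{CL92} showed that the number-theoretic functions computed
by polynomially terminating TRSs over $\NN$, with a single successor
symbol for input and output, grow only polynomially. Bonfante et
al.~\cite{BCMT01} characterized complexity classes by interpretations over
$\NN$, and Bonfante, Deloup and Henrot~\cite{BDH15} showed that such
characterizations persist over the reals. For incremental proofs, a simple
iteration argument gives a primitive recursive bound; for the
corresponding discussion of matrix interpretations see~\cite{HW06,EWZ08}.
We are not aware of earlier tight bounds for incremental polynomial
termination, or of a result showing that they depend on the domain.

In this article we determine the optimal bound for each number of steps.
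Over $\QQ$ and $\RR$ we do so for all finite TRSs, and over $\NN$ for all
finite left-linear TRSs. The outcome is shown in Table~\ref{tab:summary},
where $E(n) = 2^{2^n}$ and $A_k(n) = 2 \uparrow^k n$ is the $k$-th branch
of the Ackermann function. Thus $A_2(n)$ is a tower of $n$ twos. For two
or more steps, we attain every bound by an orthogonal constructor system.

\begin{table}[ht]
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c}
\text{steps} & \NN \text{ (left-linear TRSs)} &
\QQ \text{ and } \RR \text{ (left-linear or arbitrary TRSs)} \\ \hline
1 \text{ \cite{HL89}} & E(O(n)) & E(O(n)) \\
2 & E(E(O(n))) & A_2(E(O(n))) \\
k \geqslant 3 & A_{k-1}(E(O(n))) & A_k(E(O(n)))
\end{array}
\]
\caption{Optimal bounds on derivational complexity.}
\label{tab:summary}
\end{table}

The decisive case is that of two steps. For left-linear TRSs over $\NN$
the bound is elementary, which is much better than the iteration argument
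predicts. Over $\QQ$ it is not elementary, and one constant interpreted as
$\frac12$ is enough to make the difference.

The bounds lead to an exact description of the computed functions. Let
$\Fun(D,k)$ be the class of functions from $\NN$ to $\NN$ computed by
left-linear TRSs with a proof over $D$ in $k$ steps, where input and
output may use different successor symbols. We prove that
\[
\Fun(\NN,k) \subsetneq \Fun(\QQ,k) = \Fun(\RR,k) = \Fun(\NN,k+1)
\qquad \text{for all } k \geqslant 2,
\]
and that the last three classes consist of the functions computable in
time $A_k(E(O(n)))$. In this sense, from two steps on, rational
coefficients are worth exactly one additional step, or one level of the
Grzegorczyk hierarchy, and irrational coefficients add nothing. Unlike a
separation by a particular TRS, this one cannot be evaded by passing to
another left-linear program for the same function. With arbitrarily many
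steps we obtain exactly the primitive recursive functions, even with
linear interpretations over $\NN$ and a single successor symbol. So rule
removal by linear interpretations reaches the same derivation lengths as
the multiset path order~\cite{H92}.

Section~\ref{sect:prelim} fixes the terminology, and
Section~\ref{sect:reals} gives the iteration argument. In
Section~\ref{sect:nat} we prove the better bound over $\NN$, and in
Section~\ref{sect:rat} we show that it fails over $\QQ$.
Section~\ref{sect:many} contains the matching lower bounds for every
number of steps and the characterization of the computed functions. Linear
interpretations are treated in Section~\ref{sect:conclusion}.

\section{Preliminaries}
\label{sect:prelim}

We use the standard terminology of term rewriting~\cite{BN98}. All
signatures and TRSs are finite. The size $|t|$ of a term $t$ is its number
of symbol occurrences. The \emph{derivational complexity} $\dc_\cR(n)$ of
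a terminating TRS $\cR$, for $n \geqslant 1$, is the greatest length of a
derivation from a term of size at most $n$. If $\rho \geqslant 2$ bounds
the sizes of the right-hand sides of $\cR$, then a rewrite step multiplies
the size of a term by at most $\rho$.

\subsection*{Growth Rates}

A superscript on a unary function or function symbol denotes iteration.
Let
\[
E(n) = 2^{2^n} \qquad A_0(n) = 2n \qquad A_{j+1}(n) = A_j^n(1).
\]
Then $A_1(n) = 2^n$ and every $A_j$ is strictly increasing. For
$j \geqslant 1$ we have $n < A_j(n) \leqslant A_{j+1}(n)$ and
\[
A_j^a(n) \leqslant A_j^a(A_{j+1}(n)) = A_{j+1}(n+a).
\]
We recall the following facts about the Grzegorczyk classes
$\cE^j$~\cite{MR67,R84}, of which we consider only the unary members. For
$j \geqslant 1$, a function belongs to $\cE^{j+2}$ if and only if some
register machine computes it within $A_j^a(n)$ steps for a constant $a$.
Every such function is eventually dominated by $A_{j+1}$. The class
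$\cE^3$ consists of the elementary functions, and the union of all the
classes consists of the primitive recursive functions.

\subsection*{Polynomial Interpretations}

Our definitions are those of~\cite{NM14}. Let $D \in \{\NN,\QQ,\RR\}$, and
let $D_0$ be the set of non-negative elements of $D$. A \emph{polynomial
interpretation} $\cP$ over $D$ consists of a positive number
$\delta \in D$ and, for each $n$-ary symbol $f$, a polynomial $f_\cP$ that
maps $D_0^n$ into $D_0$. If $D = \NN$, then the coefficients are integers,
possibly negative, and $\delta = 1$. Otherwise the coefficients belong to
$D$.

Write $x >_\delta y$ for $x - y \geqslant \delta$. The interpretation is
\emph{strictly (weakly) monotone} if every $f_\cP$ is monotone on $D_0$ in
every argument with respect to $>_\delta$ (respectively $\geqslant$). It
is \emph{compatible (weakly compatible)} with a rule $\ell \to r$ if the
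polynomials of $\ell$ and $r$ are related by $>_\delta$ (respectively
$\geqslant$) for all values of the variables in $D_0$. Over $\NN$, strict
monotonicity implies weak monotonicity and
$f_\cP(x_1,\dots,x_n) \geqslant x_i$.

\begin{defi}
\label{def:steps}
A TRS $\cR$ is \emph{polynomially terminating over $D$ in $k$ steps} if
there are a partition $\cR = \cS_1 \cup \dots \cup \cS_k$ into non-empty
blocks and strictly monotone polynomial interpretations
$\cP_1,\dots,\cP_k$ over $D$ such that
\begin{enumerate}
\item[(a)] each $\cP_j$ is compatible with $\cS_j$, and
\item[(b)] for $j < k$, $\cP_j$ is weakly monotone and weakly compatible
with $\cS_{j+1} \cup \dots \cup \cS_k$.
\end{enumerate}
It is \emph{incrementally polynomially terminating over $D$} if this holds
for some $k \geqslant 1$.
\end{defi}

We write $[t]_\cP$ for the value of $t$ when all variables have the value
$0$. The next lemma is the argument of Hofbauer and Lautemann~\cite{HL89}.

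\begin{lem}
\label{lem:count}
In the situation of Definition~\ref{def:steps} there is a constant $c$
such that every $\cR$-derivation from a term $t$ contains at most
$E(c|t|)$ steps with rules of $\cS_1$.
\end{lem}

\begin{proof}
Choose $e \geqslant 2$ such that
$f_{\cP_1}(x_1,\dots,x_n) \leqslant \max(2,x_1,\dots,x_n)^e$ for all
symbols $f$ and all arguments in $D_0$. Induction on $t$ gives
$[t]_{\cP_1} \leqslant 2^{e^{|t|}}$. Each $\cS_1$-step lowers this value
by at least $\delta$, and no step raises it.
\end{proof}

All interpretations that we construct have $\delta = 1$ and consist of
\emph{simple} polynomials. By this we mean polynomials with non-negative
rational coefficients that contain, for each of their arguments $x$, a
term $ax^i$ with $a \geqslant 1$ and $i \geqslant 1$. Increasing $x$ by
$h \geqslant 1$ increases this term by at least $h^i \geqslant 1$ and
decreases no other term. Hence such an interpretation is weakly and
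strictly monotone over $\QQ$ and $\RR$, and also over $\NN$ if its
coefficients are integers. We always verify compatibility for all
non-negative real values, so that one verification serves all these
domains.

\section{Derivation Lengths over the Reals}
\label{sect:reals}

In this section we show that each additional step costs at most one
iteration. The argument is folklore and does not depend on the domain.

\begin{lem}
\label{lem:iterate}
In the situation of Definition~\ref{def:steps}, let $k \geqslant 2$ and
$\cR' = \cR \setminus \cS_1$. Suppose that
$\dc_{\cR'}(n) \leqslant A_j^a(n)$ for constants $j, a \geqslant 1$. Then
$\dc_\cR(n) \leqslant A_{j+1}(E(cn))$ for some constant $c$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:count}, a derivation from a term of size at most $n$
splits into at most $N = E(c_0n)+1$ phases, each consisting of
$\cR'$-steps followed by at most one $\cS_1$-step. Suppose that at the
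start of a phase both the size of the term and the number of earlier steps
are at most $m$. At its end both are at most $m\rho^{A_j^a(m)+1}$. As
$A_j(m) \geqslant 2^m$, this is at most $A_j^b(m)$ for a constant $b$.
Hence the length of the derivation is at most
$A_j^{bN}(n) \leqslant A_{j+1}(bN+n) \leqslant A_{j+1}(E(cn))$ for a
suitable $c$.
\end{proof}

\begin{thm}
\label{thm:upper}
Let $k \geqslant 2$. If $\cR$ is polynomially terminating over $\NN$,
$\QQ$ or $\RR$ in $k$ steps, then $\dc_\cR(n) \leqslant A_k(E(cn))$ for
some constant $c$.
\end{thm}

\begin{proof}
Lemma~\ref{lem:count} bounds the complexity of the last block by $E(cn)$,
which is at most $A_1^a(n)$ for some $a$. Apply Lemma~\ref{lem:iterate}
$k-1$ times, noting that $A_j(E(cn))$ is bounded by a fixed iterate of
$A_j$.
\end{proof}

\section{Derivation Lengths over the Integers}
\label{sect:nat}

This section shows that for left-linear TRSs over $\NN$ the first of the
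iterations in Theorem~\ref{thm:upper} can be avoided.

\subsection{Motivation}

Consider a proof in two steps, and write $\cQ = \cP_2$ and
$[t] = [t]_\cQ$. There are few $\cS_1$-steps, and the $\cS_2$-steps lower
$[t]$. It would therefore suffice to know that an $\cS_1$-step raises
$[t]$ only polynomially. This is in the spirit of the weight gap principle
for strongly linear interpretations~\cite{HM08}; see also~\cite{ZK14}.

In general the statement is false. If $\m{d}_\cQ(x) = 2x$, then a step
that changes the value of $s$ from $0$ to $1$ changes the value of
$\m{d}^n(s)$ from $0$ to $2^n$. We show that over $\NN$ such a jump is
possible only if the value of $s$ is below a fixed threshold $M$. We then
replace $[t]$ by the greatest value that can be obtained by raising one
subterm to $M$. This quantity may grow under $\cS_2$-steps, but we shall
see that an entire $\cS_2$-derivation, however long, increases it only
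polynomially.

\subsection{Main Theorem}

Fix a strictly monotone polynomial interpretation $\cQ$ over $\NN$. For a
context $C$ with one hole, let $C_\cQ(x)$ be the value of $C$ when the
hole has the value $x$ and all variables have the value $0$. The point of
the next lemma is that neither $M$ nor the factor $2$ depends on $C$.

\begin{lem}
\label{lem:context}
There is an integer $M \geqslant 2$ such that
$C_\cQ(x^e) \leqslant C_\cQ(x)^{2e}$ for all contexts $C$ and all integers
$x \geqslant M$ and $e \geqslant 1$.
\end{lem}

\begin{proof}
Let $d \geqslant 1$ bound the degrees of the polynomials of $\cQ$. Let $F$
be the set of all $f \in \ZZ[x]$ of degree at most $d$ that induce a
strictly increasing map from $\NN$ to $\NN$. Every $C_\cQ$ is a
composition of members of $F$. For $f = \sum c_ix^i$ put
$\hat f = \sum |c_i|x^i$.

We first find an integer $K \geqslant 1$ such that
$\hat f(x) \leqslant Kf(x)$ for all $f \in F$ and all integers
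$x \geqslant d$. Let $h = \lfloor x/d \rfloor \geqslant 1$. The polynomial
$f(hy)$ in $y$ has the coefficients $c_ih^i$, and its values at
$y = 0,\dots,d$ lie between $0$ and $f(x)$. By Lagrange interpolation,
$|c_i|h^i \leqslant K_0f(x)$ for an integer $K_0$ that depends only on
$d$. Since $x \leqslant 2dh$, we may take $K = (d+1)(2d)^dK_0$.

Put $L = K^2$ and $M = \max(2,d,L)$. We claim that
\[
\hat f(x^2/L) \leqslant f(x)^2/L
\qquad \text{for all $f \in F$ and all integers $x \geqslant M$.}
\tag{$*$}
\]
If $f = ax+b$, then $a \geqslant 1$ and $b \geqslant 0$, so that
$L\hat f(x^2/L) = ax^2+bL \leqslant (ax+b)^2$. Otherwise $f$ has some
degree $i \geqslant 2$. Its leading coefficient is a non-zero integer, and
therefore $x^i \leqslant \hat f(x)$. Using $x/L \geqslant 1$ we obtain
\[
\hat f(x^2/L) \leqslant (x/L)^i\,\hat f(x)
\leqslant \hat f(x)^2/L^2 \leqslant f(x)^2/L.
\]

Now let $C_\cQ = f_n \circ \dots \circ f_1$ with $f_1,\dots,f_n \in F$,
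and put $G = \hat f_n \circ \dots \circ \hat f_1$. Each $\hat f_i$ is
increasing on the non-negative reals, and $f_i(x) \geqslant x$ on $\NN$.
So for integers $x \geqslant M$, repeated use of $(*)$ gives
\[
G(x) \leqslant G(x^2/L) \leqslant C_\cQ(x)^2/L \leqslant C_\cQ(x)^2.
\]
The coefficients of $G$ are natural numbers, whence
$G(x^e) \leqslant G(x)^e$. As $C_\cQ \leqslant G$ on $\NN$, the lemma
follows.
\end{proof}

Fix such an $M$. For a position $p$ of a term $t$, let $[t]^p$ be the
value of $t$ after the value at $p$ has been raised to at least $M$:
\[
[t]^\epsilon = \max(M,[t]) \qquad
[f(t_1,\dots,t_n)]^{ip} = f_\cQ([t_1],\dots,[t_i]^p,\dots,[t_n]).
\]
Let $\|t\|$ be the maximum of $[t]^p$ over all positions $p$ of $t$.
Choose an integer $e_0 \geqslant 2$ with
$f_\cQ(x_1,\dots,x_n) \leqslant \max(2,x_1,\dots,x_n)^{e_0}$ for all
symbols $f$ and all natural arguments. The following properties are
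immediate.
\begin{enumerate}
\item[(N1)] $[t]^p \geqslant \max(M,[t])$, and $[t]^p = [t]$ if
$[t|_p] \geqslant M$.
\item[(N2)] If the hole of $C$ is at position $o$, then
$[C[s]]^{op} = C_\cQ([s]^p)$. In particular,
$\|s\| \leqslant C_\cQ(\|s\|) \leqslant \|C[s]\|$.
\item[(N3)]
$\|f(t_1,\dots,t_n)\| \leqslant \max(M,\|t_1\|,\dots,\|t_n\|)^{e_0}$.
\end{enumerate}
Let $\cR$ be a TRS whose right-hand sides have size at most $\rho$, and
put $e = e_0^\rho$. The first of our two estimates needs no compatibility.

\begin{lem}
\label{lem:onestep}
If $t \to_\cR u$, then $\|u\| \leqslant \|t\|^{4e^2}$.
\end{lem}

\begin{proof}
Let $t = C[\ell\sigma]$ and $u = C[r\sigma]$, with the hole of $C$ at
position $o$. By (N2), $\|x\sigma\| \leqslant \|\ell\sigma\|$ for each
variable $x$ of $r$. So (N3) gives
$\|r\sigma\| \leqslant \|\ell\sigma\|^e$. Let $p$ be a position of $u$. If
$p$ is at or below $o$, then (N2) and Lemma~\ref{lem:context} give
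\[
[u]^p \leqslant C_\cQ(\|\ell\sigma\|^e)
\leqslant C_\cQ(\|\ell\sigma\|)^{2e} \leqslant \|t\|^{2e}.
\]
In particular, $[u] \leqslant \|t\|^{2e}$ holds for every step
$t \to_\cR u$.

For any other $p$, write $t = C'[s]$ and $u = C'[s']$, where the hole of
$C'$ is at the longest common prefix $o'$ of $o$ and $p$. Let $p = o'p'$.
Then $s = f(s_1,\dots,s_n)$, the term $s'$ arises from $s$ by a step
$s_i \to_\cR s_i'$, and $p'$ does not begin with $i$. By the previous
paragraph, $[s_i'] \leqslant \|s_i\|^{2e} \leqslant \|s\|^{2e}$. The
values of the other arguments, raised or not, are at most $\|s\|$. Hence
$[s']^{p'} \leqslant \|s\|^{2e^2}$, and Lemma~\ref{lem:context} yields
$[u]^p \leqslant C'_\cQ(\|s\|)^{4e^2} \leqslant \|t\|^{4e^2}$.
\end{proof}

\begin{lem}
\label{lem:manysteps}
Let $\cS \subseteq \cR$ be left-linear and compatible with $\cQ$. If
$t \to_\cS^* u$, then $\|u\| \leqslant \|t\|^{(2e)^M}$.
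\end{lem}

\begin{proof}
First consider a single step $s = C[\ell\sigma] \to_\cS C[r\sigma] = s'$
at position $o$. We claim that for every position $p'$ of $s'$ there is a
position $p$ of $s$ that satisfies one of the following conditions:
\begin{enumerate}
\item[(i)] $[s']^{p'} \leqslant [s]^p$ and $[s'|_{p'}] \leqslant [s|_p]$,
\item[(ii)] $[s']^{p'} \leqslant ([s]^p)^{2e}$ and $[s'|_{p'}] < [s|_p]$.
\end{enumerate}
There are three cases.

If $p'$ is not strictly below $o$, then $p = p'$ satisfies (i), by
$[r\sigma] < [\ell\sigma]$ and monotonicity.

Next suppose that $p'$ lies in an occurrence of $x\sigma$, at position $q$
of that term, for a variable $x$ of $r$. Let $p$ be the corresponding
position below the unique occurrence of $x$ in $\ell$, so that
$s|_p = s'|_{p'}$. Consider the assignment that maps $x$ to $[x\sigma]^q$
and every other variable $y$ to $[y\sigma]$. Let $v_\ell$ and $v_r$ be the
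values of $\ell$ and $r$ under this assignment. Monotonicity gives
$[s']^{p'} \leqslant C_\cQ(v_r)$, compatibility gives $v_r < v_\ell$, and
left-linearity gives $C_\cQ(v_\ell) = [s]^p$. So (i) holds.

In the remaining case $p'$ is the position of a function symbol of $r$,
and we take $p = o$. Then
$[s'|_{p'}] \leqslant [r\sigma] < [\ell\sigma] = [s|_p]$. Put
$v = \max(M,[\ell\sigma])$. We have $[x\sigma] \leqslant v$ for every
variable $x$ of $r$, and these values are not affected by the raising.
Thus the raised value of $r\sigma$ is at most $v^e$. By
Lemma~\ref{lem:context},
$[s']^{p'} \leqslant C_\cQ(v^e) \leqslant C_\cQ(v)^{2e} = ([s]^p)^{2e}$.
So (ii) holds, and the claim is proved.

Now let $t = t_0 \to_\cS \dots \to_\cS t_n = u$, and let $p_n$ be a
position of $u$. Use the claim to choose positions $p_{n-1}$,
$p_{n-2}$, and so on. Stop as soon as an index $i \leqslant n$ is reached
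with $i = 0$ or $[t_i|_{p_i}] \geqslant M$. The values of the selected
subterms are natural numbers. They never decrease during this process, and
they increase whenever (ii) is used. So (ii) is used at most $M$ times,
and
\[
[u]^{p_n} \leqslant ([t_i]^{p_i})^{(2e)^M}.
\]
It remains to see that $[t_i]^{p_i} \leqslant \|t\|$. This is clear for
$i = 0$. Otherwise (N1) gives
$[t_i]^{p_i} = [t_i] \leqslant [t] \leqslant \|t\|$.
\end{proof}

The two estimates together give the main result of this section.

\begin{thm}
\label{thm:uppernat}
Let $\cR$ be left-linear and polynomially terminating over $\NN$ in $k$
steps. For some constant $c$ we have $\dc_\cR(n) \leqslant E(E(cn))$ if
$k = 2$, and $\dc_\cR(n) \leqslant A_{k-1}(E(cn))$ if $k \geqslant 3$.
\end{thm}

\begin{proof}
Let $k = 2$, take $\cQ = \cP_2$, and consider a derivation from a term $t$
of size at most $n$. By Lemma~\ref{lem:count} and (N3), there is a
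constant $c_0$ such that $B = E(c_0n)$ bounds both $\|t\|$ and the number
of $\cS_1$-steps. These steps separate at most $B+1$ derivations in
$\cS_2$. Let $a$ be the larger of the exponents in
Lemmata~\ref{lem:onestep} and~\ref{lem:manysteps}. Every term $u$ of the
derivation satisfies
\[
[u] \leqslant \|u\| \leqslant V := B^{a^{2B+1}}.
\]
Hence each of the $\cS_2$-derivations has length at most $V$. The total
length is at most $(B+1)(V+1)$, which is at most $E(E(cn))$ for a suitable
$c$.

For $k \geqslant 3$, apply this bound to $\cS_{k-1} \cup \cS_k$. Since
$E(E(cn))$ is bounded by a fixed iterate of $A_1$, the result follows from
$k-2$ applications of Lemma~\ref{lem:iterate}.
\end{proof}

\begin{rem}
The proof only requires the last block $\cS_k$ to be left-linear.
\end{rem}

\section{Derivation Lengths over the Rationals vs.\ the Integers}
\label{sect:rat}

We now show that Theorem~\ref{thm:uppernat} fails over $\QQ$. We construct
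a polynomially terminating TRS that achieves exponential growth on
numerals with the help of one application of one additional ground rule.
From now on $\num{n}$ denotes the numeral $\m{b}^n(\m{0})$.

\subsection{Motivation}

The proof of Lemma~\ref{lem:context} uses that a non-zero leading
coefficient has absolute value at least one. Over $\QQ$, a coefficient may
be the value of another subterm and may be arbitrarily small. We obtain
small values by squaring a constant $\m{a}$ with the value $\frac12$, a
device that also underlies the one-rule TRS $\cR_3$ of~\cite{NM14}.

Call a context a \emph{link} if it acts on values essentially as
$X \mapsto 2X + wX^2$ with a tiny $w > 0$. Below the threshold $1/w$ a
link is almost linear, and far above the threshold it is almost a
squaring. We build a chain of $n$ links, of which the $i$-th from the
bottom has the threshold $2^{\Theta(i)}$. With a small value at the
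bottom, every link works below its threshold, and the chain has the value
$2^{O(n)}$. If the bottom is replaced by a sufficiently large constant,
then every link works above its threshold, and the value becomes doubly
exponential. A numeral $\num{m}$ will have a value of about $2^m$. So
there is then room for a numeral of exponential length.

The obstacle is that compatibility is required for all values of $w$, and
not only for the tiny ones that actually occur. In order to continue the
construction below a new link, we have to move a counter with some value
$Z$ into it. The interpretation of the preceding term must then already
contain a summand that dominates $wZ^2$ for all $w$. We provide this
summand by a \emph{cell} $\m{c}(w,u)$ with the value $U + w(4U)^{10}$,
where $U$ is the value of $u$. For the intended $w$, the second summand is
negligible. A rule with a ground right-hand side can therefore create a
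cell cheaply, and repeated squaring makes $U$ large and $w$ small.
Afterwards each factor $2$ in $U$ can be exchanged for a factor $32$ in
$Z$, because $2^{10} = 32^2$. This exchange is valid for every $w$.

\subsection{Main Theorem}

Let $\cB_1$ be the TRS of Table~\ref{tab:base}, and let $\cB_0$ consist of
the rules (1) and (2) only. Each of (10), (11) and (14) stands for two
rules. Both TRSs are orthogonal constructor systems. Rules (3) and (4)
copy the input into a counter. Rules (9)--(12) build a cell, and (5)--(8)
use it to create a link. Rule (16) replaces the bottom of the chain, and
(13)--(15) evaluate the links.

\begin{table}[ht]
\[
\begin{array}{r@{\quad}r@{\;\to\;}l}
(1) & \m{d}(\m{0}) & \m{0} \\
(2) & \m{d}(\m{b}(x)) & \m{b}^2(\m{d}(x)) \\[1ex]
(3) & \m{ex}(\m{b}(x),y) & \m{ex}(x,\m{t}(y)) \\
(4) & \m{ex}(\m{0},y) & \m{g}(y) \\[1ex]
(5) & \m{g}(\m{t}(x)) & \m{h}(\m{lg}(x,\m{0}),x) \\
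(6) & \m{h}(\m{c}(w,u),y) & \m{mv}(w,u,y,\m{0}) \\
(7) & \m{mv}(w,\m{b}(u),\m{t}(y),z) & \m{mv}(w,u,y,\m{t}(z)) \\
(8) & \m{mv}(w,u,\m{0},z) & \m{f}(w,\m{g}(z),\m{0}) \\[1ex]
(9) & \m{lg}(\m{t}^2(x),y) & \m{lg}(x,\m{t}(y)) \\
(10) & \m{lg}(o,\m{t}(y)) & \m{sq}(\m{lg}(y,\m{0})) \\
(11) & \m{lg}(o,\m{0}) & \m{c}(\m{q}^6(\m{a}),\m{b}^4(\m{0})) \\
(12) & \m{sq}(\m{c}(w,u)) & \m{c}(\m{q}(w),\m{d}(u)) \\[1ex]
(13) & \m{f}(\m{q}(w),\m{b}^2(x),y) & \m{f}(\m{q}(w),x,\m{b}(y)) \\
(14) & \m{f}(\m{q}(w),o',\m{b}^3(y)) & \m{d}(\m{f}(w,y,\m{0})) \\
(15) & \m{f}(\m{a},\m{b}^2(x),y) & \m{d}(x) \\[1ex]
(16) & \m{g}(\m{0}) & \m{b}^{1729}(\m{0})
\end{array}
\]
\caption{The TRS $\cB_1$, where $o \in \{\m{0},\m{t}(\m{0})\}$ and
$o' \in \{\m{0},\m{b}(\m{0})\}$.}
\label{tab:base}
\end{table}

\begin{lem}
\label{lem:exp}
For every $n$ there is an $m \geqslant 2^n$ such that
$\m{ex}(\num{n},\m{0}) \to_{\cB_1}^* \num{m}$.
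\end{lem}

\begin{proof}
Clearly $\m{d}(\num{n}) \to^* \num{2n}$.

\emph{Cells.} We show that for every $n$ there is a $j$ with
\[
\m{lg}(\m{t}^n(\m{0}),\m{0}) \to^*
\m{c}(\m{q}^{j+6}(\m{a}),\num{2^{j+2}})
\qquad 2^{j+1} \leqslant n+2 \qquad n+3 \leqslant 2^{j+2}.
\]
For $n \leqslant 1$, rule (11) gives $j = 0$. For $n \geqslant 2$, rules
(9) and (10) lead to $\m{sq}(\m{lg}(\m{t}^{n'}(\m{0}),\m{0}))$ with
$n' = \lfloor n/2 \rfloor - 1$. If $j$ works for $n'$, then $j+1$ works
for $n$. This follows from rule (12) and the inequalities
$2(n'+2) \leqslant n+2$ and $n+3 \leqslant 2(n'+3)$.

\emph{Creation of a link.} Since $2^{j+2} \geqslant n$, the cell allows
$n$ applications of rule (7). Hence (5)--(8) give
\[
\m{g}(\m{t}^{n+1}(\m{0})) \to^*
\m{f}(\m{q}^{j+6}(\m{a}),\m{g}(\m{t}^n(\m{0})),\m{0})
\qquad \text{with } 2^{j+1} \leqslant n+2.
\tag{$**$}
\]

\emph{Evaluation of a link.} Put $\theta_i = 9 \cdot 2^i - 7$, so that
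$\theta_0 = 2$ and $\theta_{i+1} = 2\theta_i + 7$. We show that for
$m \geqslant \theta_i$ the term $\m{f}(\m{q}^i(\m{a}),\num{m},\m{0})$
rewrites to a numeral $\num{m'}$ with $m' \geqslant 2(m-\theta_i)$. For
$i = 0$ use rule (15). If $m \geqslant \theta_{i+1}$, put
$m_1 = \lfloor m/2 \rfloor - 3$. Then
$m_1 \geqslant (m-7)/2 \geqslant \theta_i$, and (13) and (14) give
\[
\m{f}(\m{q}^{i+1}(\m{a}),\num{m},\m{0}) \to^*
\m{d}(\m{f}(\m{q}^i(\m{a}),\num{m_1},\m{0})).
\]
By induction we reach a numeral $\num{m'}$ with
$m' \geqslant 4(m_1-\theta_i) \geqslant 2(m-\theta_{i+1})$.

\emph{The chain.} We show that $\m{g}(\m{t}^n(\m{0})) \to^* \num{m}$ for
some $m \geqslant 2^n + 576(n+3)$. For $n = 0$ this is rule (16). Suppose
it holds for $n$. In $(**)$ we have
$\theta_{j+6} \leqslant 288(n+2) \leqslant m$. So
$\m{g}(\m{t}^{n+1}(\m{0}))$ rewrites to a numeral $\num{m'}$ with
\[
m' \geqslant 2m - 576(n+2) \geqslant 2^{n+1} + 576(n+4).
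\]
Finally, $\m{ex}(\num{n},\m{0}) \to^* \m{g}(\m{t}^n(\m{0}))$ by (3) and
(4).
\end{proof}

\begin{lem}
\label{lem:Q}
There is an interpretation $\cQ$ by simple polynomials that is compatible
with the rules \textup{(1)--(15)}. Its only non-integer coefficient is the
value of $\m{a}$.
\end{lem}

\begin{proof}
Let $\m{a}_\cQ = \frac12$ and $\m{q}_\cQ(w) = w^2$. We abbreviate
\[
X = x+1 \qquad Y = y+1 \qquad Z = z+1 \qquad U = u+1 \qquad
\Gamma = w(4U)^{10}.
\]
For every other symbol $f$ we specify the polynomial $f_\cQ + 1$:
\[
\begin{array}{r@{\;\mapsto\;}l@{\qquad}r@{\;\mapsto\;}l}
\m{0} & 1 & \m{ex}(x,y) & X^5Y + X \\
\m{b}(x) & 2X & \m{h}(x,y) & X + 2Y + 1 \\
\m{t}(x) & 32X & \m{lg}(x,y) & 9X(Y^2+1) \\
\m{d}(x) & 4X^2 - 1 & \m{c}(w,u) & U + \Gamma \\
\m{g}(x) & X & \m{mv}(w,u,y,z) & U + 2YZ + \Gamma Z^2 \\
\m{sq}(x) & 4X^2 & \m{f}(w,x,y) & X(Y^2+1) + wX^2Y^4
\end{array}
\]
As polynomials in the lower-case variables, all $f_\cQ$ are simple. By
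monotonicity it suffices to consider $o = o' = \m{0}$. The values of the
two sides of each rule, increased by one, are as follows:
\[
\begin{array}{r@{\qquad}l@{\qquad}l}
 & \text{left-hand side} & \text{right-hand side} \\[.5ex]
(1) & 3 & 1 \\
(2) & 16X^2 - 1 & 16X^2 - 4 \\
(3) & 32X^5Y + 2X & 32X^5Y + X \\
(4) & Y + 1 & Y \\
(5) & 32X & 20X + 1 \\
(6) & U + \Gamma + 2Y + 1 & U + \Gamma + 2Y \\
(7) & 2U + 64YZ + 1024\,\Gamma Z^2 & U + 64YZ + 1024\,\Gamma Z^2 \\
(8) & U + 2Z + \Gamma Z^2 & 2Z + wZ^2 \\
(9) & 9216XY^2 + 9216X & 9216XY^2 + 9X \\
(10) & 9216Y^2 + 9 & 1296Y^2 \\
(11) & 18 & 16 + 2^{-64} \cdot 2^{60} \\
(12) & 4(U+\Gamma)^2 & 4U^2 - 1 + w^2(16U^2-4)^{10} \\
(13) & 4XY^2 + 4X + 16w^2X^2Y^4 & 4XY^2 + X + 16w^2X^2Y^4 \\
(14) & 64Y^2 + 1 + 4096w^2Y^4 & 4(2Y + wY^2)^2 - 1 \\
(15) & 4X(Y^2+1) + 8X^2Y^4 & 4X^2 - 1
\end{array}
\]
In each line the left entry exceeds the right entry by at least $1$, for
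all real $w \geqslant 0$ and $X,Y,Z,U \geqslant 1$. For (8) use
$w \leqslant \Gamma$, for (12) use
$w^2(16U^2-4)^{10} \leqslant \Gamma^2$, and for (14) use
$4(2Y+wY^2)^2 \leqslant 32Y^2 + 8w^2Y^4$.
\end{proof}

It remains to remove rule (16). For $\omega \in \{0,1\}$ let
$\mathcal{A}_\omega$ be the linear interpretation with
\[
\begin{array}{r@{\;\mapsto\;}l@{\qquad}r@{\;\mapsto\;}l}
\m{ex}(x,y) & x + 2y + \omega & \m{h}(x,y) & x + y + \omega \\
\m{g}(x) & 2x + \omega & \m{mv}(w,u,y,z) & w + u + y + 2z + \omega
\end{array}
\]
that interprets every other symbol as the sum of its arguments. In
particular, constants have the value $0$.

\begin{lem}
\label{lem:A}
Both $\mathcal{A}_0$ and $\mathcal{A}_1$ are weakly compatible with
$\cB_1$, and $\mathcal{A}_1$ is compatible with rule \textup{(16)}.
\end{lem}

\begin{proof}
The difference between the two sides is $u$ for rule (8), $y$ for (15),
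$\omega$ for (16), and zero for all other rules.
\end{proof}

\begin{thm}
\label{thm:two}
There is an orthogonal constructor system that is polynomially terminating
over $\QQ$ in two steps and whose derivational complexity has no
elementary bound.
\end{thm}

\begin{proof}
Add to $\cB_1$ the rules $\m{it}(\m{0}) \to \m{b}(\m{0})$ and
$\m{it}(\m{s}(x)) \to \m{ex}(\m{it}(x),\m{0})$. The second of these and
rule (16) are removed by $\mathcal{A}_1$, extended by
$\m{s}(x) \mapsto x+2$ and $\m{it}(x) \mapsto x$. The other rules are
compatible with $\cQ$, extended by $\m{it}_\cQ(x) = x+2$ and
$\m{s}_\cQ(x) = x$. By Lemma~\ref{lem:exp}, the term
$\m{d}(\m{it}(\m{s}^n(\m{0})))$ rewrites to $\m{d}(\num{m})$ with
$m \geqslant A_2(n)$, from which $m+1$ further steps are possible.
\end{proof}

\section{Proofs in Arbitrarily Many Steps}
\label{sect:many}

In this section we show that every further step yields a further
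iteration, in each of the domains. The construction is the same for both
base systems $\cB_\beta$. We use $\beta = 0$ over $\NN$ and $\beta = 1$
over $\QQ$ and $\RR$.

\subsection{Optimality of the Bounds}
\label{subsec:optimal}

The $i$-th step of the proof will remove a loop that is controlled by a
counter $\m{s}_i^n(\m{0})$. To nest loops, we have to turn a numeral,
whose value under $\cP_i$ is zero, into a long counter of this kind. For
this we exploit the jump at zero that was mentioned in
Section~\ref{sect:nat}. We stack $n$ doubling symbols on a term with the
value zero. A single rule, removed before step $i$, then replaces this
term by $\m{s}_i(\m{0})$.

Fix $k \geqslant 2$, $\beta \in \{0,1\}$ and an integer
$\gamma \geqslant 1$. We abbreviate
\[
F_i(x) = \m{it}_i(\m{p}_i(x,\m{0})) \quad (2 \leqslant i < k)
\qquad
F_k(x) =
\begin{cases}
\m{d}(x) & \text{if } \beta = 0, \\
\m{ex}(x,\m{0}) & \text{if } \beta = 1,
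\end{cases}
\]
and $T(x) = \m{it}_1(\m{tk}(\m{go}(x)))$. The TRS $\cL(k,\beta,\gamma)$
consists of $\cB_\beta$ and the rules of Table~\ref{tab:levels}. It is an
orthogonal constructor system. Rules (24)--(29) produce a doubly
exponential counter for the outermost loop in the usual way,
cf.~\cite{HL89,BCMT01}.

\begin{table}[ht]
\[
\begin{array}{r@{\quad}r@{\;\to\;}l@{\qquad}l}
(17) & \m{it}_i(\m{0}) & \m{b}(\m{0}) & 1 \leqslant i < k \\
(18) & \m{it}_i(\m{s}_i(x)) & F_{i+1}(\m{it}_i(x)) & 1 \leqslant i < k \\
(19) & \m{d}_i(\m{0}) & \m{0} & 1 \leqslant i < k \\
(20) & \m{d}_i(\m{s}_i(x)) & \m{s}_i^2(\m{d}_i(x)) &
1 \leqslant i < k \\[1ex]
(21) & \m{p}_i(\m{b}(x),y) & \m{p}_i(x,\m{b}(y)) & 2 \leqslant i < k \\
(22) & \m{p}_i(\m{0},\m{b}(y)) & \m{d}_i(\m{p}_i(y,\m{0})) &
2 \leqslant i < k \\
(23) & \m{p}_i(\m{0},\m{0}) & \m{s}_i(\m{0}) & 2 \leqslant i < k \\[1ex]
(24) & \m{go}(\m{0}) & \m{r}^\gamma(\m{v}(\m{0})) \\
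(25) & \m{go}(\m{s}_0(x)) & \m{r}^\gamma(\m{go}(x)) \\
(26) & \m{r}(\m{0}) & \m{0} \\
(27) & \m{r}(\m{v}(x)) & \m{v}^2(\m{r}(x)) \\
(28) & \m{tk}(\m{0}) & \m{s}_1(\m{0}) \\
(29) & \m{tk}(\m{v}(x)) & \m{d}_1(\m{tk}(x))
\end{array}
\]
\caption{The TRS $\cL(k,\beta,\gamma)$, without the rules of $\cB_\beta$.}
\label{tab:levels}
\end{table}

\begin{lem}
\label{lem:clock}
In $\cL(k,\beta,\gamma)$ the term $T(\m{s}_0^n(\m{0}))$ rewrites to a
numeral $\num{m}$ with $m \geqslant A_{k-1+\beta}(E(\gamma(n+1)))$.
\end{lem}

\begin{proof}
By (19)--(23) we have
$\m{p}_i(\num{n},\m{0}) \to^* \m{d}_i^n(\m{s}_i(\m{0})) \to^*
\m{s}_i^{2^n}(\m{0})$. We claim that $F_i(\num{n})$, for
$2 \leqslant i \leqslant k$, and $\m{it}_i(\m{s}_i^n(\m{0}))$, for
$1 \leqslant i < k$, rewrite to numerals $\num{m}$ with
$m \geqslant A_{k-i+\beta}(n)$. We use downward induction on $i$. For
$F_k$ the claim is clear if $\beta = 0$, and it is Lemma~\ref{lem:exp} if
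$\beta = 1$. For $i < k$, the term $\m{it}_i(\m{s}_i^n(\m{0}))$ rewrites
to $F_{i+1}^n(\num{1})$, and hence to a numeral $\num{m}$ with
$m \geqslant A_{k-i-1+\beta}^n(1) = A_{k-i+\beta}(n)$. The claim for $F_i$
follows because $2^n \geqslant n$.

Finally, put $N = \gamma(n+1)$. Then
$\m{go}(\m{s}_0^n(\m{0})) \to^* \m{r}^N(\m{v}(\m{0})) \to^*
\m{v}^{2^N}(\m{0})$ and
$\m{tk}(\m{v}^{2^N}(\m{0})) \to^* \m{d}_1^{2^N}(\m{s}_1(\m{0})) \to^*
\m{s}_1^{E(N)}(\m{0})$. Now apply the claim with $i = 1$.
\end{proof}

\begin{lem}
\label{lem:levels}
The TRS $\cL(k,0,\gamma)$ is polynomially terminating over $\NN$ in $k$
steps, and $\cL(k,1,\gamma)$ is polynomially terminating over $\QQ$ and
over $\RR$ in $k$ steps.
\end{lem}

\begin{proof}
For $j < k$ the block $\cS_j$ consists of
\begin{itemize}
\item the rules (18) and (20) with $i = j$,
\item rule (23) with $i = j+1$, if $j < k-1$,
\item rule (16), if $j = k-1$ and $\beta = 1$,
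\item the rules (24)--(29), if $j = 1$.
\end{itemize}
The block $\cS_k$ consists of the rules of $\cB_\beta$ other than (16),
and of (17), (19), (21) and (22).

Let $j < k$. On the symbols of $\cB_\beta$ we let $\cP_j$ agree with
$\mathcal{A}_1$ if $j = k-1$, and with $\mathcal{A}_0$ otherwise. The
other symbols in (17)--(23) are interpreted as sums of their arguments,
with the exceptions
\[
\m{s}_j(x) \mapsto x+2 \qquad \m{d}_j(x) \mapsto 3x \qquad
\m{p}_j(x,y) \mapsto x+3y \qquad \m{p}_{j+1}(x,y) \mapsto x+y+1,
\]
as far as these symbols exist. Lemma~\ref{lem:A} takes care of
$\cB_\beta$. For $i = j$, the left-hand side of (18) has the value $x+2$
and the right-hand side has a value of at most $x+1$, and (20) gives
$3x+6 >_1 3x+4$. For $i = j+1$, rule (23) gives $1 >_1 0$. Among
(17)--(23), the rules in later blocks are (18) and (20) for $i > j$, (23)
for $i > j+1$, and (17), (19), (21) and (22) for all $i$. In each of them
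both sides have the same value. For (22) this value is $3y$ if $i = j$,
$y+1$ if $i = j+1$, and $y$ otherwise.

The remaining symbols matter only in $\cP_1$, and we interpret them as the
identity in all later steps. With $R(x) = 4(x+1)^2 - 2$ and
$G = R^\gamma(7) + 1$, we let $\cP_1$ map
\[
\begin{array}{c}
\m{r}(x) \mapsto R(x) \qquad \m{v}(x) \mapsto 8x+7 \qquad
\m{tk}(x) \mapsto x+3 \\[.5ex]
\m{go}(x) \mapsto x+G \qquad \m{s}_0(x) \mapsto R^\gamma(x+G).
\end{array}
\]
The differences between the two sides of (24)--(29) are $1$, $G$, $2$,
$63$, $1$ and $5x+1$.

The last interpretation $\cP_k$ agrees with $\cQ$ from Lemma~\ref{lem:Q}
on the symbols of $\cB_\beta$, and it maps
\[
\m{it}_i(x) \mapsto x+2 \qquad \m{d}_i(x) \mapsto x+1 \qquad
\m{s}_i(x) \mapsto x \qquad \m{p}_i(x,y) \mapsto X(2Y+1)-1.
\]
The differences between the two sides of (17), (19), (21) and (22) are
$1$, $1$, $X$ and $Y$. All polynomials in this proof are simple. For
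$\beta = 0$ the symbol $\m{a}$ is absent, so all coefficients are
integers.
\end{proof}

It follows that Theorem~\ref{thm:upper} is optimal over $\QQ$ and $\RR$,
and that Theorem~\ref{thm:uppernat} is optimal, up to the constant $c$.

\begin{thm}
\label{thm:lower}
In each of the following cases there is an orthogonal constructor system
$\cR$ that is polynomially terminating over $D$ in $k$ steps and satisfies
the given inequality for all $n$:
\begin{enumerate}
\item[(a)] $D \in \{\QQ,\RR\}$, $k \geqslant 2$ and
$\dc_\cR(n+6) \geqslant A_k(E(n))$,
\item[(b)] $D = \NN$, $k \geqslant 3$ and
$\dc_\cR(n+6) \geqslant A_{k-1}(E(n))$,
\item[(c)] $D = \NN$, $k = 2$ and $\dc_\cR(n+6) \geqslant E(E(n))$.
\end{enumerate}
\end{thm}

\begin{proof}
For (a) take $\cL(k,1,1)$, and for (b) take $\cL(k,0,1)$. The term
$\m{d}(T(\m{s}_0^n(\m{0})))$ has size $n+5$, and $\m{d}(\num{m})$ admits
$m+1$ steps. So Lemmata~\ref{lem:clock} and~\ref{lem:levels} apply.

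For (c), add to $\cL(2,0,1)$ the rules (19) and (20) for $i = 2$, and
\[
\m{pw}(\m{0}) \to \m{s}_2(\m{0}) \qquad
\m{pw}(\m{b}(x)) \to \m{d}_2(\m{pw}(x)).
\]
These four rules go into $\cS_2$. In $\cP_1$ the new symbols are
interpreted as the identity, which gives weak compatibility. In $\cP_2$ we
put $\m{s}_2(x) \mapsto x+1$, $\m{d}_2(x) \mapsto 3x+1$ and
$\m{pw}(x) \mapsto 2X^2$. The differences for the four rules are $1$, $1$,
$1$ and $2X^2-1$. The term $\m{d}_2(\m{pw}(T(\m{s}_0^n(\m{0}))))$ has size
$n+6$ and rewrites to $\m{d}_2(\m{s}_2^{2^m}(\m{0}))$ with
$m \geqslant 2^{E(n)}$. From there at least $2^m \geqslant E(E(n))$ steps
are possible.
\end{proof}

\subsection{Computed Functions over $\NN$ vs.\ $\QQ$ and $\RR$}
\label{subsec:functions}

We now pass from derivation lengths to computed functions.

\begin{defi}
A TRS \emph{computes} $\varphi \colon \NN \to \NN$ if there are a constant
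$\m{0}$ and unary symbols $\m{main}$, $s$ and $s'$ such that, for all $n$
and $m$,
\[
\m{main}(s^n(\m{0})) \to^* (s')^m(\m{0}) \quad\iff\quad m = \varphi(n).
\]
The successor symbols $s$ and $s'$ may be equal or different. By
$\Fun(D,k)$ we denote the class of functions computed by left-linear TRSs
that are polynomially terminating over $D$ in $k$ steps. For
$k \geqslant 2$, let $\mathrm{T}_k$ be the class of functions computed by
a register machine within $A_k(E(c(n+1)))$ steps on input $n$, for some
constant $c$.
\end{defi}

For $k \geqslant 2$ we have $A_1^a(A_k(x)) \leqslant A_k(x+a)$. Hence the
bounds that define $\mathrm{T}_k$ absorb any elementary overhead, and the
choice among the usual machine models is immaterial. By the facts recalled
in Section~\ref{sect:prelim},
$\cE^{k+1} \subseteq \mathrm{T}_k \subseteq \cE^{k+2}$.

\begin{lem}
\label{lem:search}
If a terminating TRS $\cR$ computes $\varphi$, then $\varphi(n)$ is
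computable in time elementary in $n + \dc_\cR(n+2)$.
\end{lem}

\begin{proof}
Enumerate all derivations from $\m{main}(s^n(\m{0}))$ until an output
numeral is found. Their lengths are at most $N = \dc_\cR(n+2)$, and their
terms have size at most $(n+2)\rho^N$. So their number is elementary in
$n+N$.
\end{proof}

\begin{lem}
\label{lem:simulate}
Let $k \geqslant 2$ and $\varphi \in \mathrm{T}_k$. Then $\varphi$ is
computed by an orthogonal constructor system that is polynomially
terminating over $\QQ$ and $\RR$ in $k$ steps, and by one that is
polynomially terminating over $\NN$ in $k+1$ steps.
\end{lem}

\begin{proof}
Take a register machine that computes $\varphi$ within
$A_k(E(\gamma(n+1)))$ steps. We may assume that it has $r$ registers,
starts at instruction $1$, and uses the first register for input and
output. Each instruction $j$ increments a register, or tests a register
and decrements it if possible, or halts. We translate it into the first,
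the second and third, or the fourth of the following rules, where $j'$ and
$j''$ are the appropriate next instructions:
\[
\begin{array}{r@{\;\to\;}l}
\m{run}_j(\m{b}(y),\dots,x_i,\dots) &
\m{run}_{j'}(y,\dots,\m{b}(x_i),\dots) \\
\m{run}_j(\m{b}(y),\dots,\m{b}(x_i),\dots) &
\m{run}_{j'}(y,\dots,x_i,\dots) \\
\m{run}_j(\m{b}(y),\dots,\m{0},\dots) &
\m{run}_{j''}(y,\dots,\m{0},\dots) \\
\m{run}_j(y,x_1,\dots,x_r) & x_1
\end{array}
\]
We add these \emph{machine rules} to $\cL(k,1,\gamma)$ or to
$\cL(k+1,0,\gamma)$, respectively, together with
\[
\begin{array}{c}
\m{main}(x) \to \m{run}_1(T(x),\m{in}(x),\m{0},\dots,\m{0}) \\[.5ex]
\m{in}(\m{0}) \to \m{0} \qquad \m{in}(\m{s}_0(x)) \to \m{b}(\m{in}(x)).
\end{array}
\]
The result is an orthogonal constructor system. By Lemma~\ref{lem:clock},
the first argument of $\m{run}_1$ evaluates to a numeral that is long
enough for the whole computation. So
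$\m{main}(\m{s}_0^n(\m{0})) \to^* \num{\varphi(n)}$, and by confluence no
other numeral is reachable.

We extend the proof of Lemma~\ref{lem:levels}. The machine rules go into
the last block. In the earlier interpretations $\m{run}_j$ is the sum of
its arguments. This gives weak compatibility, because $\m{b}$ is the
identity there. In the last interpretation we put
\[
\m{run}_j(y,x_1,\dots,x_r) \mapsto 2(y+1)^2(x_1+1)\cdots(x_r+1) - 1.
\]
Here $\m{b}$ doubles $x+1$. So each machine rule divides the value
increased by one by at least two, which gives compatibility. The other
three rules go into $\cS_1$. In $\cP_1$ we put $\m{in}(x) \mapsto x+1$,
which orients the rules for $\m{in}$ because
$R^\gamma(x+G) \geqslant x+1$. For $\m{main}$ we take one plus the
polynomial of the right-hand side of its rule. This polynomial is
non-constant with natural coefficients, and hence simple. In later steps
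$\m{in}$ and $\m{main}$ are interpreted as the identity.
\end{proof}

We arrive at the comparison announced in the introduction.

\begin{thm}
\label{thm:functions}
For every $k \geqslant 2$,
\[
\Fun(\NN,k) \subseteq \cE^{k+1} \subsetneq \mathrm{T}_k
= \Fun(\QQ,k) = \Fun(\RR,k) = \Fun(\NN,k+1).
\]
This remains true if only orthogonal constructor systems are admitted.
The classes $\Fun(\QQ,k)$ and $\Fun(\RR,k)$ also remain the same if
left-linearity is dropped.
\end{thm}

\begin{proof}
Lemma~\ref{lem:search} and Theorem~\ref{thm:upper} show that $\Fun(\QQ,k)$
and $\Fun(\RR,k)$ are contained in $\mathrm{T}_k$, without using
left-linearity. Lemma~\ref{lem:search} and Theorem~\ref{thm:uppernat} show
that $\Fun(\NN,k+1) \subseteq \mathrm{T}_k$ and
$\Fun(\NN,k) \subseteq \cE^{k+1}$. Lemma~\ref{lem:simulate} supplies the
reverse inclusions needed for the equalities, by orthogonal constructor
systems. Finally, $A_k(n)$ can be computed from its recursion in time
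elementary in its value. So $A_k$ belongs to $\mathrm{T}_k$, but it does
not belong to $\cE^{k+1}$.
\end{proof}

\begin{rem}
The separation does not depend on large outputs. Take a standard
enumeration of register machines in which each machine occurs infinitely
often. On input $n$, simulate the $n$-th machine on $n$ for $A_k(n)$
steps. Return $1$ if it has halted with output $0$, and return $0$
otherwise. This predicate belongs to $\mathrm{T}_k = \Fun(\QQ,k)$. It does
not belong to $\cE^{k+1}$, and hence not to $\Fun(\NN,k)$.
\end{rem}

\section{Concluding Remarks}
\label{sect:conclusion}

We have determined the optimal bounds on derivational complexity, and the
computed functions, for left-linear TRSs that are polynomially terminating
in $k \geqslant 2$ steps. The resulting order of the domains differs from
the one in~\cite{NM14}. Measured by the TRSs they handle, $\NN$ and $\QQ$
are incomparable and $\RR$ is stronger than $\QQ$. Measured by the
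functions that left-linear TRSs compute with a fixed number
$k \geqslant 2$ of steps, $\QQ$ and $\RR$ are equally strong, and both are
one step ahead of $\NN$.

Termination tools mostly search for linear interpretations. If the number
of steps is not limited, this restriction loses no functions. Nor is it
then necessary to distinguish input from output numerals, in contrast with
the polynomial growth bound of~\cite{CL92} for direct proofs.

\begin{thm}
\label{thm:pr}
For a function $\varphi \colon \NN \to \NN$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\varphi$ is primitive recursive,
\item[(b)] $\varphi$ is computed by a TRS that is incrementally
polynomially terminating over $\NN$, $\QQ$ or $\RR$,
\item[(c)] $\varphi$ is computed, with the same successor symbol for input
and output, by an orthogonal constructor system that has an incremental
termination proof by linear interpretations over $\NN$.
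\end{enumerate}
\end{thm}

\begin{proof}
Clearly (c) implies (b). That (b) implies (a) follows from
Lemma~\ref{lem:search}, together with Lemma~\ref{lem:count} for one step
and Theorem~\ref{thm:upper} for more steps.

Assume (a). Some register machine computes $\varphi$ within
$A_{k-2}(n+c)$ steps, for suitable $k \geqslant 3$ and $c$. Take $\cB_0$,
the rules (17)--(23) for $\beta = 0$, the machine rules, and
\[
\m{main}(x) \to \m{run}_1(F_2(\m{b}^c(x)),x,\m{0},\dots,\m{0}).
\]
By the claim in the proof of Lemma~\ref{lem:clock}, this orthogonal
constructor system computes $\varphi$ with $s = s' = \m{b}$.

Use $\cP_1,\dots,\cP_{k-1}$ as in Lemmata~\ref{lem:levels}
and~\ref{lem:simulate}, now with $\m{main}(x) \mapsto 2x+2$ in $\cP_1$.
The right-hand side of the new rule has the value $2x+1$, so this rule is
removed in the first step. On the present signature all these
interpretations are linear. They leave (1), (2), (17), (19), (21), (22)
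and the machine rules. Next take
\[
\begin{array}{c}
\m{b}(x) \mapsto x+1 \qquad \m{d}(x) \mapsto 3x+1 \qquad
\m{it}_i(x) \mapsto x+2 \\[.5ex]
\m{run}_j(y,x_1,\dots,x_r) \mapsto 2y + x_1 + \dots + x_r + 1,
\end{array}
\]
with sums for the other symbols. In (19) and (21) both sides have the same
value, and all other remaining rules are removed. The rules (19) and (21)
are finally removed by $\m{b}(x) \mapsto x+1$, $\m{d}_i(x) \mapsto x+1$
and $\m{p}_i(x,y) \mapsto 2x+y$, again with sums for the other symbols.
\end{proof}

One case is not settled by our results. For TRSs over $\NN$ whose last
block is not left-linear, we have only the upper bound of
Theorem~\ref{thm:upper}, which is one level above the lower bound of
Theorem~\ref{thm:lower}. The proof of Lemma~\ref{lem:manysteps} does not
extend to such systems, because a raised position may then have several
origins. We leave open whether two steps over $\NN$ imply elementary
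derivation lengths for all TRSs.

\end{document}
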